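\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Universal Sums of Few Multipliers\\ for Low-rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{itemize}
\item
Pan, Zhao and Svadlenka observed that a signed sum of unsuccessful
$n\times l$ multipliers tends to be a successful multiplier for rank-$r$
approximation. We ask how many fixed multipliers must be summed if this
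is to work for every input.
\item
For $2r\le l\le n/2$ the answer has order
$\frac nl\big(1+\frac{\log r}{\log (n/l)}\big)$, versus the order
$\frac nl\,r$ implied by the known rank condensers. If $r$ is proportional
to $n$, the count drops from order $n$ to order $\log n$.
\item
Below this threshold, whatever the multipliers, a single input of rank $r$
defeats all their linear combinations. A constant factor above it, random
signs give an error within a factor $O(\sqrt{n/l}\;r^{1/2+\varepsilon})$
of the optimum.
\item
For bounded $n/l$ and well-conditioned sums of $h$ terms, the best error
factor is $\exp\Theta\big(\frac{\log r}{\log(h/\log r)}\big)$. Hence the
accuracy of Gaussian sampling requires $r^{\Omega(1)}$ terms.
\end{itemize}
\end{abstract}

\section{Introduction}\label{sintr}

\subsection{The problem of combining multipliers and the answer in brief}

A rank-$r$ approximation of an $m\times n$ matrix $M$ is commonly computed
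from the product $MB$, for a random $n\times l$ multiplier $B$ \cite{HMT11}.
Pan, Zhao and Svadlenka \cite{PZS16} show that any fixed well-conditioned
multiplier serves the average input. For the remaining inputs their
\emph{Heuristic Compression Algorithm} \cite[Section 2]{PZS16} takes
multipliers $B_1,\dots,B_h$ that have failed and tries their sum with signs
$\pm1$. They report that it never failed in their experiments, and they
leave it unproved.

The recipe is attractive because the sum still has only $l$ columns and
involves only $h$ random signs. This suggests the following question.

\begin{quote}
\emph{How many multipliers, fixed in advance, are needed so that their
random linear combination is likely to succeed for every input?}
\end{quote}

For $r=1$ the columns of the multipliers just have to span $\R^n$, and so
$\lceil n/l\rceil$ multipliers are enough. We show that for larger $r$ their
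columns must cover the space about $1+\log r/\log(n/l)$ times over, because
of an algebraic obstruction. We then show that, up to a constant factor,
there is no other obstruction, even numerically.

\subsection{Some definitions}

\begin{itemize}
\item
Matrices are real unless we say otherwise. $\|W\|$ and $\|W\|_F$ are the
spectral and Frobenius norms of $W$, and $\sigma_j(W)$ is its $j$th largest
singular value.
\item
An $n\times r$ matrix $V$ is \emph{orthogonal} if $V^TV=I_r$. A matrix is
\emph{Gaussian} if its entries are independent standard normal variables.
For an $n\times l$ matrix $B$ we write
$\kappa(B)=\sigma_1(B)/\sigma_l(B)$, with $\kappa(B)=\infty$ if
$\rank(B)<l$.
\item
Throughout, $1\le r\le l<n$ and $q=n/l$.
\item
A \emph{family} of size $h$ consists of $n\times l$ matrices
$B_1,\dots,B_h$. For a vector $c=(c_j)_{j=1}^h$ we write
$B(c)=\sum_jc_jB_j$.
\item
A \emph{random sign vector} $c$ is uniform in $\{-1,1\}^h$, and
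$\hat c=c/\sqrt h$.
\item
$S_d$ is the space of forms (homogeneous polynomials) of degree $d$ in
$c_1,\dots,c_h$. Its dimension is $\binom{h+d-1}{d}$. For $W\subseteq S_d$,
the space $S_1W$ is spanned by the products $c_jf$ with $f\in W$.
\item
$\otimes$ is the Kronecker product, $x_+=\max\{x,0\}$, and
$\KL(\mathcal Q\|\mathcal P)=\E_{\mathcal Q}\ln(d\mathcal Q/d\mathcal P)$
is relative entropy.
\end{itemize}

\subsection{The basic algorithm}

\begin{algorithm}\label{alg}
{\rm Range finder with a combined multiplier (cf.\ \cite[Section 2]{PZS16}).}
\begin{description}
\item[{\sc Input:}] An $m\times n$ matrix $M$.
\item[{\sc Initialization:}] Fix a family $B_1,\dots,B_h$, the same for all
inputs.
\item[{\sc Computations:}]\mbox{}
\begin{enumerate}
\item Choose a vector $c$ and form $B=B(c)$.
\item Compute an orthogonal matrix $U$ having the same range as $MB$, and
output $\tilde M=UU^TM$.
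\end{enumerate}
\end{description}
\end{algorithm}

We write $\Delta=\|M-\tilde M\|$ and compare it with $\sigma_{r+1}(M)$, the
error of a best rank-$r$ approximation. For a Gaussian multiplier and
$2r\le l\le n/2$, the worst-case \emph{error factor}
$\Delta/\sigma_{r+1}(M)$ has order $\sqrt q$ \cite{HMT11}, \cite{WC15}. The
following property is necessary for any finite error factor.

\begin{definition}\label{defun}
A family is \emph{$r$-universal} if for every matrix $M$ of rank $r$ with
$n$ columns there is a vector $c$ such that $\rank(MB(c))=r$. Let
$h^*=h^*(n,l,r)$ be the least size of such a family.
\end{definition}

In \cite{PZS16} the matrices $B_j$ are blocks of one square orthogonal
matrix.\footnote{The range of $B(c)$ lies in that of $(B_1~|~\dots~|~B_h)$,
so we read the recipe as applying to multipliers that have failed
separately.} Such a family is not even 2-universal. Indeed, for a unit
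vector $y$ the matrix $M=B_1yy^TB_1^T+B_2yy^TB_2^T$ has rank 2, whereas
$MB(c)=(c_1B_1y+c_2B_2y)y^T$. We therefore allow arbitrary families.

\begin{remark}\label{reover}
Some oversampling is needed if $h^*$ is to be much less than $n-r$. If
$h(l-r+1)\le n-r$, then a matrix $M$ of rank $r$ annihilates the first
$l-r+1$ columns of all the $B_j$, and so $\rank(MB(c))<r$ for all $c$. We
mostly take $l\ge2r$.
\end{remark}

\subsection{Short sums fail}

\begin{theorem}\label{thfail}
Let
$$h\le(q-1)\Big(1+\Big\lfloor\frac{\ln r}{\ln(eq)}\Big\rfloor\Big).$$
Then for every family of size $h$ there is an orthogonal projector $M$ of
rank $r$ such that $\rank(MB(c))<r$ for all $c\in\C^h$.
\end{theorem}

For this input $\sigma_{r+1}(M)=0$ but $\Delta=1$, even if $c$ is chosen
with full knowledge of $M$.

\subsection{Slightly longer sums succeed: the main theorem and the threshold}

\begin{theorem}\label{thmain}
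For every $\alpha\in(1/2,1]$ there is a constant $C=C(\alpha)\ge1$ with the
following property. Let $2r\le l\le n/2$, let positive integers $k$ and $h$
satisfy
\begin{equation}\label{eqhyp}
k\le l,\qquad h\ge Cqk,\qquad (h/k)^k\ge r,
\end{equation}
and write
$$a=\alpha\,\frac{\ln(Cq)}{\ln(h/k)}\le\alpha.$$
Then there is a family of size $h$ such that, for every matrix $M$ with $n$
columns, Algorithm \ref{alg} with a random sign vector satisfies
$$\Delta\le C\sqrt q\;r^a\,\sigma_{r+1}(M)$$
with probability at least $1-e^{-k}$. Independent Gaussian matrices form
such a family with probability at least $1-4e^{-n}$.
\end{theorem}

The family is drawn once, and \emph{the input may depend on it}. Only the
$h$ signs are independent of $M$.

\begin{corollary}\label{cothr}
Let $2r\le l\le n/2$ and $L=1+\ln r/\ln q$. Then
$$qL/7<h^*\le\lceil CqL\rceil.$$
A family of size at most $\lceil CqL\rceil$ achieves the error factor
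$C\sqrt q\,r^{\alpha}$ for every input with probability at least
$1-e^{-\lfloor L\rfloor}$.
\end{corollary}

\begin{proof}
Let $d=\lfloor\ln r/\ln(eq)\rfloor$. Since $q\ge2$, we have
$\ln(eq)\le2.5\ln q$, and so $L\le3.5(d+1)$. Theorem \ref{thfail} gives
$h^*>(q-1)(d+1)\ge qL/7$. For the other claims apply Theorem \ref{thmain}
with $k=\lfloor L\rfloor$ and $h=\lceil Cqk\rceil$. Here
$k\le1+\log_2r\le l$ and $q^k\ge r$. If $\rank(M)=r$, the error bound means
that $\Delta=0$, and so $\rank(MB(c))=r$.
\end{proof}

Thus $h^*$ has order $n/l$ if $2r\le l\le n^{0.99}$, and has order $\log n$
if $r$ and $l$ in the corollary are proportional to $n$. With more
oversampling we can find the constant as well. The number $h^*l/n$ of square
matrices that must be cut into blocks then tends to an integer.

\begin{theorem}\label{thstair}
Let $q\to\infty$, $r/l\to0$ and $\ln r/\ln q\to\zeta$, where $\zeta\ge0$ is
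finite and is not a positive integer. Then
$h^*/q\to\lfloor\zeta\rfloor+1$.
\end{theorem}

\subsection{The price of Gaussian accuracy}

Theorem \ref{thmain} loses a factor $r^a$ against Gaussian sampling. A loss
of this kind is unavoidable if the multiplier is well-conditioned, as is
assumed in \cite{PZS16}.

\begin{theorem}\label{thacc}
Let $r\le l\le n/2$ and $\kappa>1$, and let an integer $d\ge0$ satisfy
$\binom{h+2d-1}{2d}\le r$. For every family of size $h$ and every
distribution of $c$ in $\R^h$ there is an $n\times n$ matrix $M$ with
$\sigma_{r+1}(M)=1$ such that, with probability at least $0.9$, either
$\kappa(B(c))>\kappa$ or
$$\Delta\ge\frac{\sqrt q}{440}\Big(\frac{\kappa^4+1}{\kappa^4-1}\Big)^d.$$
\end{theorem}

Consider all families of size $h$ and all distributions of $c$ for which
$\kappa(B(c))\le20$ with probability at least $0.9$. Let $K(h)$ be the
infimum of the numbers $K$ such that one of them ensures, for every $M$,
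that $\Delta\le K\sigma_{r+1}(M)$ with probability at least $1/2$.

\begin{corollary}\label{cotrade}
For every $q_0\ge2$ there are positive constants $C_1$ and $\varepsilon_1$
such that, if $6\le2r\le l$, $2\le q\le q_0$ and $C_1\ln r\le h\le r$, then
$$\varepsilon_1e^{\varepsilon_1D}\le K(h)\le e^{C_1D}
\qquad\text{for}\quad D=\frac{\ln r}{\ln(h/\ln r)}.$$
\end{corollary}

So there are three regimes for bounded $q$. With a small multiple of
$\log r$ terms the error factor is infinite. With a large multiple it is a
power of $r$. It is bounded if and only if $h\ge r^{\Omega(1)}$.

\subsection{Related work and what is new}

Many familiar multipliers are linear in their random variables and so have
the form $B(c)$. A Gaussian multiplier has $h=nl$. Toeplitz multipliers,
which preserve rank in exact arithmetic \cite{KS91}, have $h$ of order $n$.
So does a fixed restricted isometry combined with random diagonal signs
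\cite{KW11}. Limited independence saves random bits \cite{NN13}, but that is
a different resource: our lower bounds hold for every distribution of $c$.

The closest earlier results concern \emph{lossless rank condensers}, that
is, lists of multipliers one of which preserves the rank of any given input
\cite{GR08}, \cite{GK16}, \cite{FG15}. Such a list is an $r$-universal
family. The construction of Guruswami and Kopparty, in the form of
\cite[Theorem 2.8]{FG15}, gives
$$h^*\le1+\frac{r(n-r)}{l-r+1}.$$
For $l\ge2r$ this has order $qr$, and we know of no better earlier bound.
Corollary \ref{cothr} replaces the factor $r$ by $1+\ln r/\ln q$ and shows
that this is optimal. Lists of size $O(q/\varepsilon)$ were known to
preserve rank $(1-\varepsilon)r$ \cite{FG15}, but the loss of even one
dimension makes our error factor infinite. Numerically robust lists are
obtained in \cite{AEMM26} from Gaussian matrices by a union bound over a net
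of subspaces. In our setting a direct union bound weighs the $nr$ parameters
of a subspace against $hl$ columns and again leads to $h$ of order $qr$.

Our Theorem \ref{thinj} is a one-sided bound of the kind called subspace
injectivity in \cite{CEMT25}. We use several known tools. Theorem
\ref{thstair} relies on Macaulay's theorem \cite{M27}. Lemma \ref{lecor}
uses Krawtchouk polynomials in the manner of Delsarte \cite{D73}; for
related eigenvalue bounds for subsets of the cube see \cite{BLL18}.
Section \ref{sref} uses the PAC-Bayesian method, applied to random quadratic
forms by Audibert and Catoni \cite{AC11} and Oliveira \cite{O16}. Inputs
with two distinct singular values, as in Section \ref{sacc}, are the
extremal inputs of \cite{WC15}. To our knowledge the question and Theorems
\ref{thfail}--\ref{thacc} are new.

\subsection{Organization of the paper}

\begin{itemize}
\item Section \ref{sexact} treats exact rank and proves Theorems
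\ref{thfail} and \ref{thstair}.
\item Section \ref{smain} proves Theorem \ref{thmain}.
\item Section \ref{sacc} proves Theorem \ref{thacc} and Corollary
\ref{cotrade}.
\item Section \ref{sconc} returns to the original recipe and lists what
remains open.
\item The Appendix states the known results that we use.
\end{itemize}

\section{Low-rank representation: proof of Theorems \ref{thfail} and
\ref{thstair}}\label{sexact}

\subsection{A polynomial null vector: proof of Theorem \ref{thfail}}

Let $d=\lfloor\ln r/\ln(eq)\rfloor$. By assumption $h+d<(d+1)q$. Hence
$$\frac{\dim S_{d+1}}{\dim S_d}=\frac{h+d}{d+1}<\frac nl
\qquad\text{and}\qquad
\dim S_d\le\frac{(d+1)^dq^d}{d!}\le(eq)^d\le r.$$
By the first bound, the linear map $f\mapsto B(c)^Tf$ from $S_d^n$ to
$S_{d+1}^l$ has a nonzero null vector $f$. By the second bound, the vector
coefficients of the monomials of $f$ lie in the range of an $n\times r$
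orthogonal matrix $V$. Write $f(c)=Vg(c)$. Then $g(c)^TV^TB(c)=0$, and so
all $r\times r$ minors of $V^TB(c)$ vanish wherever $g(c)\ne0$. Being
polynomials, they vanish identically. Take $M=VV^T$. \qed

\subsection{Growth of a space of forms}

The above proof exploits the fact that $S_1S_d$ is less than $q$ times
larger than $S_d$. For a converse we need all small spaces of forms to grow
faster.

\begin{lemma}\label{legrow}
Let $1\le t<h$, $d\ge0$ and $s\le t\binom{h-t+d-1}{d}$. Every
$s$-dimensional space $W$ of complex forms of a common degree satisfies
$\dim S_1W\ge s(h-t)/(d+1)$.
\end{lemma}

\begin{proof}
After multiplying $W$ by a power of $c_1$, we may assume that its degree is
at least $d+1$. By Theorem \ref{thmac} we may assume that $W$ is spanned by
the first $s$ monomials in the lexicographic order. These are the first $s$
monomials of degree $d+1$ times a power of $c_1$, which we cancel.

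The monomials of degree $d+1$ that involve one of $c_1,\dots,c_t$ come first
in the order, and there are at least $t\binom{h-t+d-1}{d}$ of them. So they
include our $s$ monomials. Multiply each of ours by each of
$c_{t+1},\dots,c_h$. A product has degree at most $d+1$ in these $h-t$
variables and therefore arises at most $d+1$ times.
\end{proof}

\subsection{Generic families: proof of Theorem \ref{thstair}}

\begin{theorem}\label{thgen}
Let $1\le t<h$, $d\ge0$, $r\le t\binom{h-t+d-1}{d}$ and
$(l-r+1)(h-t)\ge(d+1)n$. Then almost every family of size $h$ is
$r$-universal.
\end{theorem}

\begin{proof}
Consider complex families. Call a nonzero subspace of $\C^n$ \emph{bad} if
it meets the null space of $B(c)^T$ nontrivially for all $c\in\C^h$. If a
real family is not $r$-universal, then the complexified row space of an
offending input is bad.

Take a minimal bad subspace, of dimension $s\le r$, with an $n\times s$
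basis matrix $X$ that has $I_s$ in some $s$ rows. The $l\times s$ matrix
$T=B(c)^TX$ of linear forms has rank less than $s$ over the field $\C(c)$,
and by minimality its rank is $s-1$. Choose $s-1$ independent rows of $T$
and let $f\in S_{s-1}^s$ be the vector of their signed maximal minors, with
$f=1$ if $s=1$. Then $f\ne0$ and $Tf=0$. The entries of $f$ are linearly
independent over $\C$, for otherwise the vectors $Xf(c)$ would lie in a
smaller subspace, which would be bad. Let $W$ be the span of these entries.

Fix $s$ and the two sets of rows, and consider the constructible set of all
pairs ($X$, family) for which $Tf=0$ and $\dim W=s$. The matrix $X$ has
$s(n-s)$ free entries. For fixed $X$, the matrix $T$ is a surjective linear
function of the family. Once its $s-1$ chosen rows are fixed, so is $f$.
Each of the other $l-s+1$ rows must then lie in the null space of the map
$v\mapsto v^Tf$ from $S_1^s$ onto $S_1W$. By Lemma \ref{legrow}, our set has
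dimension at most
$$s(n-s)+hnl-(l-s+1)\frac{s(h-t)}{d+1}<hnl.$$
Hence the families having a bad subspace of dimension at most $r$ lie in
finitely many proper subvarieties of $\C^{hnl}$. These meet $\R^{hnl}$ in a
set of measure zero.
\end{proof}

To deduce Theorem \ref{thstair}, let $d=\lfloor\zeta\rfloor$. Eventually
$\lfloor\ln r/\ln(eq)\rfloor=d$, and so $h^*>(q-1)(d+1)$ by Theorem
\ref{thfail}. Next fix $\varepsilon>0$ and put $t=\lceil\varepsilon q\rceil$
and $h=t+\lceil(d+1)n/(l-r+1)\rceil$. Then $h-t\ge q$, and
$t\binom{h-t+d-1}{d}\ge\varepsilon q^{d+1}/d!$, which eventually exceeds $r$
because $\zeta<d+1$. Theorem \ref{thgen} gives
$h^*\le h=(d+1+\varepsilon+o(1))q$. \qed

\section{Low-rank approximation: proof of Theorem \ref{thmain}}\label{smain}

\subsection{A detailed estimate and the plan of the proof}

Let $G_1,\dots,G_h$ be independent $n\times l$ Gaussian matrices. Write
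$G(y)=\sum_jy_jG_j$, and let $\mathbf G$ be the $hn\times l$ matrix obtained
by stacking them. Then
$$G(y)^Tv=\mathbf G^T(y\otimes v).$$
We choose a small constant $\gamma=\gamma(\alpha)\in(0,1/2)$ at the end of
the proof and set
\begin{equation}\label{eqC}
C=(10^5/\gamma)^2.
\end{equation}
\emph{In this section the constants hidden in $O(\cdot)$ depend only on
$\alpha$, and not on $\gamma$ or $C$.}

\begin{theorem}\label{thinj}
Under the assumptions of Theorem \ref{thmain}, the following holds with
probability at least $1-4e^{-n}$. For every $n\times r$ orthogonal matrix
$V$, all but a fraction $e^{-k}$ of the sign vectors satisfy
$$\|G(\hat c)\|\le5\sqrt n\qquad\text{and}\qquad
\sigma_r(V^TG(\hat c))\ge\gamma\sqrt l\;r^{-a}.$$
\end{theorem}

Theorem \ref{thmain} follows from Theorems \ref{thinj} and \ref{thhmt},
since scaling the multiplier does not change $\Delta$ and
$1+25qr^{2a}/\gamma^2\le C^2qr^{2a}$.

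The proof parallels Section \ref{sexact}. Suppose that many matrices
$G(\hat c)^TV$ have approximate null vectors $u(c)$. At a suitable scale
these vectors fill about $s$ dimensions, for some $s\le r$. A numerical
substitute for Lemma \ref{legrow} shows that the vectors
$\hat c\otimes Vu(c)$ then fill $N$ dimensions, for $N$ of order $sh/k$. The
matrix $\mathbf G^T$ nearly annihilates them, which amounts to $lN$
conditions. Only about $ns+rN$ parameters are available for meeting these
conditions, and that is too few.

\subsection{Upper bounds on the norms}

\begin{lemma}\label{lenorm}
With probability at least $1-3e^{-n}$, for every $n\times r$ orthogonal
matrix $V$, all but a fraction $e^{-k}/2$ of the sign vectors satisfy
\begin{equation}\label{eqnorm}
\|G(\hat c)\|\le5\sqrt n\qquad\text{and}\qquad
\|G(\hat c)^TV\|_F^2\le800\,lr.
\end{equation}
\end{lemma}

\begin{proof}
Each of the following events has probability at least $1-e^{-n}$.

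(a) The first bound in (\ref{eqnorm}) fails for a fraction at most
$e^{-3n}$ of the sign vectors. Indeed $G(\hat c)$ is Gaussian for each $c$,
and so it violates the bound with probability at most $e^{-9n/2}$ by Theorem
\ref{thds}. Apply Markov's inequality.

(b) $\|(G_1~|~\dots~|~G_h)\|\le4\sqrt{hl}$. This follows from Theorem
\ref{thds}, as $hl\ge n$.

(c) $\|G(y)\|^2\le40(n+h)$ for all unit vectors $y$. Indeed the maximum of
$x^TG(y)z$ over three unit spheres is at most twice its maximum over their
$1/6$-nets. The latter is a maximum of at most $13^{n+h+l}$ standard normal
variables, and a union bound applies.

Assume these events and write $\|G(\hat c)^TV\|_F^2=c^TAc$, with $A$
positive semidefinite. By (b), $\tr A\le16lr$. By (c) and (\ref{eqhyp}),
$\|A\|\le40r(n/h+1)\le80lr/k$. Theorem \ref{thhkz} with $t=3k$ shows that
the second bound in (\ref{eqnorm}) fails for a fraction at most $e^{-3k}$ of
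the sign vectors. Finally $e^{-3n}+e^{-3k}\le e^{-k}/2$.
\end{proof}

\subsection{Growth of a space of functions: the basic step}

\begin{lemma}\label{lecor}
Let $c$ and $c'$ be independent random sign vectors,
$f:\{-1,1\}^h\to\R^r$, and $F=(f(c)^Tf(c'))^2$. Suppose that
$$\E F\le1/s\qquad\text{and}\qquad s\,\E\|f(c)\|^4\le(h/d)^{d/2}$$
for some $s>0$ and an even integer $d$, $2\le d\le h$. Then
$\E[(c^Tc')^2F]\le49\,dh/s$.
\end{lemma}

\begin{proof}
Write $z=c^Tc'$, $\chi_J(c)=\prod_{j\in J}c_j$ and
$p_i=i!\sum_{|J|=i}\chi_J(c)\chi_J(c')$. Then $p_0=1$, $p_1=z$ and
$$p_{i+1}=zp_i-i(h-i+1)p_{i-1}.$$
So $p_d=p_d(z)$ is the characteristic polynomial of a symmetric tridiagonal
matrix with zero diagonal and off-diagonal entries $\sqrt{i(h-i+1)}$,
$0<i<d$. Its zeros lie in $[-b,b]$ for $b=2\sqrt{dh}$. As $d$ is even, we
have $p_d(z)\ge(|z|-b)^d$ for $|z|\ge b$ and $p_d(z)\ge-(2b)^d$ otherwise.
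In both cases
$$(|z|-b)_+^d\le p_d(z)+(2b)^d.$$
By Parseval's identity for the matrix-valued function $ff^T$,
$$s\,\E[p_dF]=s\,d!\sum_{|J|=d}\|\E[\chi_Jff^T]\|_F^2
\le s\,d^d\,\E\|f\|^4\le(dh)^{d/2}.$$
The measure with density $sF$ on the pairs $(c,c')$ has mass at most 1. In
the norms defined by this measure,
$$\|z\|_{L^2}\le\|z\|_{L^d}\le b+\big((dh)^{d/2}+(2b)^d\big)^{1/d}
\le7\sqrt{dh}.\qedhere$$
\end{proof}

The next lemma chooses a scale $s$ and changes the weights of the sign
vectors so that Lemma \ref{lecor} applies.

\begin{lemma}\label{lescale}
Let a set $\Omega$ contain a fraction $\delta\ge e^{-k}/2$ of the sign
vectors, and let $u(c)\in\R^r$, $c\in\Omega$, be unit vectors. Suppose that
the average of $uu^T$ over $\Omega$ is $\diag(\rho_i)_{i=1}^r$ with
$\rho_1\ge\dots\ge\rho_r$. Then there are an integer $s\in[1,r]$, a
nonsingular matrix $\Gamma$ with $\|\Gamma\|\le1$, and a distribution $\nu$
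on $\Omega$ with the following properties, where
$w(c)=u(c)/\|\Gamma u(c)\|$.

(i) The density of $\nu$ with respect to the uniform distribution on
$\{-1,1\}^h$ is at most $2e^kr^2$.

(ii) The numbers $\xi_i=\E_\nu w_i^2$ are nonincreasing, and
$\sum_{i\ge t}\xi_i\le(s/t)^{2a}$ for all integers $t\ge1$.

(iii) The unit vectors $y(c)=\hat c\otimes\Gamma w(c)$ satisfy
$\E(y(c)^Ty(c'))^2\le490\,k/(hs)$ for independent $c$ and $c'$ with
distribution $\nu$.
\end{lemma}

\begin{proof}
Write $\tau_t=\sum_{i\ge t}\rho_i$ and choose $s$ maximizing $s^{2a}\tau_s$.
Since $\tau_1=1$, we have $\tau_s\ge s^{-2a}\ge r^{-2}$. Put
$$\mu=\tau_s/s,\qquad
\Gamma=\diag\big(\min\{1,\sqrt{\mu/\rho_i}\}\big)_{i=1}^r,\qquad
\eta^2=\sum_i\min\{\rho_i,\mu\},$$
where $\mu/0=\infty$. Then $\eta^2\ge\tau_s$: if $\rho_s\ge\mu$, use the
terms with $i\le s$, and otherwise use those with $i\ge s$.

Let $f=\Gamma u/(\eta\sqrt\delta)$ on $\Omega$ and $f=0$ elsewhere. Under
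the uniform distribution, the matrix
$\E ff^T=\eta^{-2}\diag(\min\{\rho_i,\mu\})$ has trace 1 and norm at most
$1/s$. Let $\nu$ have density $\|f\|^2$. This density is at most
$1/(\eta^2\delta)\le2e^kr^2$, which proves (i). Next, $\xi_i=\rho_i/\eta^2$,
and so $\sum_{i\ge t}\xi_i\le\tau_t/\tau_s\le(s/t)^{2a}$, which proves (ii).

For (iii) apply Lemma \ref{lecor} with $d=10k$. We have
$\E F=\|\E ff^T\|_F^2\le1/s$. Since $h/k\ge10^5$ and $r\le(h/k)^k$, we also
have
$$s\,\E\|f\|^4\le2e^kr^3\le(h/k)^{4k}\le(h/(10k))^{5k}.$$
Finally $\Gamma w=f/\|f\|$ on $\Omega$, and so the expectation in (iii)
equals $h^{-2}\E[(c^Tc')^2F]$, the latter taken under the uniform
distribution.
\end{proof}

\subsection{An inequality that holds for all inputs}\label{sref}

For each $s=1,\dots,r$ define
$$\lambda=\frac{h}{10^5k},\qquad N=\lceil\lambda s\rceil,\qquad
N_0=N/q,\qquad p=\min\{r,N\}.$$
Since $(h/k)^a=(Cq)^\alpha$, relations (\ref{eqhyp}) and (\ref{eqC}) give
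\begin{equation}\label{eqlam}
\lambda^a\ge q^\alpha/\gamma,\qquad N_0\ge1,\qquad n\le nN_0=lN.
\end{equation}
Let $\psi(x)=\min\{x^3,x^{\alpha+1/2}\}$, and for $i=1,\dots,p$ put
$$\beta_i=\psi(i/N_0),\qquad\theta_i=\big(r(1+\beta_i)\big)^{-1/2}.$$
The function $\ln(1+1/\psi)$ is decreasing, and it is integrable on
$(0,\infty)$ because $\alpha>1/2$. Therefore
\begin{equation}\label{eqbeta}
\sum_{i\le p}\ln(1+1/\beta_i)=O(N_0).
\end{equation}

A \emph{configuration} consists of an $n\times p$ matrix $X$ and $N$ pairs
$(c^{(j)},x^{(j)})\in\{-1,1\}^h\times\R^p$. Let $Z$ be the $hn\times N$
matrix with the columns $\hat c^{(j)}\otimes Xx^{(j)}$, and let
$$\Psi=\frac l2\ln\det\Big(I_N+\frac{Z^TZ}{\gamma^2}\Big)
-\frac{\|\mathbf G^TZ\|_F^2}{2\gamma^2}.$$
The $l$ rows of $\mathbf G^TZ$ are independent centered normal vectors with
covariance $Z^TZ$. Hence $\E_{\mathbf G}\,e^{\Psi}=1$ for every fixed
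configuration.

Define a reference distribution $\mathcal P_s$ on configurations by choosing
the following independently:
\begin{itemize}
\item the $i$th column of $X$, centered normal with covariance
$\frac{1+\beta_i}{n}I_n$;
\item each $c^{(j)}$, uniformly;
\item the $i$th coordinate of each $x^{(j)}$, with the Cauchy density
$\big(\pi\theta_i(1+x^2/\theta_i^2)\big)^{-1}$.
\end{itemize}
This distribution does not depend on $\mathbf G$. By Fubini's theorem and
Markov's inequality, with probability at least $1-re^{-2n}\ge1-e^{-n}$ we
have $\E_{\mathcal P_s}e^\Psi\le e^{2n}$ for all $s\le r$. In that event,
Jensen's inequality applied to $\Psi-\ln(d\mathcal Q/d\mathcal P_s)$ gives
\begin{equation}\label{eqdv}
\E_{\mathcal Q}\Psi\le\KL(\mathcal Q\|\mathcal P_s)+2n
\end{equation}
for every $s$ and every distribution $\mathcal Q$ under which $\Psi$ is
integrable. In particular $\mathcal Q$ may depend on $\mathbf G$.

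\subsection{Main theorem: completion of the proof}

Fix $\mathbf G$ for which the conclusion of Lemma \ref{lenorm} and
inequality (\ref{eqdv}) hold. Such $\mathbf G$ have probability at least
$1-4e^{-n}$. Suppose that the conclusion of Theorem \ref{thinj} fails for
some $V$. Then there is a set $\Omega$, containing a fraction at least
$e^{-k}/2$ of the sign vectors, on which (\ref{eqnorm}) holds and
$$\|G(\hat c)^TVu(c)\|\le\gamma\sqrt l\;r^{-a}$$
for some unit vectors $u(c)\in\R^r$. After an orthogonal change of
coordinates in $\R^r$, Lemma \ref{lescale} applies. Take its $s$, $\Gamma$,
$\nu$, $w$ and $\xi_i$, and the parameters of Section \ref{sref} for this
$s$. Part (ii) with $t=1$ gives $\E_\nu\|w\|^2\le r^{2a}$, and so
\begin{equation}\label{eqres}
\E_\nu\|G(\hat c)^TVw\|^2\le\gamma^2l.
\end{equation}

\medskip\noindent{\bf Step 1. Decay of the coordinates.}
For $1\le t\le N$, part (ii) and (\ref{eqlam}) give
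$$\sum_{i\ge t}\xi_i\le\lambda^{-2a}(N/t)^{2a}
\le\gamma^2(N_0/t)^{2\alpha}.$$
Taking $t=N$, we obtain
\begin{equation}\label{eqtail}
\sum_{i>p}\xi_i\le\gamma^2/q.
\end{equation}
By monotonicity, $\xi_i\le\frac2i\sum_{j\ge\lceil i/2\rceil}\xi_j$. Hence
for $i\le p$ we have
\begin{equation}\label{eqxi}
\xi_i\le\frac{8\gamma^2}{i}\Big(\frac{N_0}{i}\Big)^{2\alpha}
\qquad\text{and}\qquad\xi_i\le\frac{8r^2}{i^3},
\end{equation}
the second bound coming directly from part (ii). The first bound gives
$\beta_i\xi_i\le\frac{8\gamma^2}{N_0}\min\{1,(i/N_0)^{-\alpha-1/2}\}$, and
comparison with an integral yields
\begin{equation}\label{eqbx}
\sum_{i\le p}\beta_i\xi_i=O(\gamma^2).
\end{equation}

\medskip\noindent{\bf Step 2. The distribution $\mathcal Q$.}
Write $V=(V'~|~V'')$, where $V'$ has $p$ columns, and split $w$ into $w'$
and $w''$ accordingly. Let $\mathcal Q$ be the distribution of the
configuration
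$$X=V'+H,\qquad c^{(j)}\sim\nu,\qquad x^{(j)}=w'(c^{(j)})+g^{(j)}.$$
Here the $i$th column of $H$ is centered normal with covariance
$\frac{\beta_i}{n}I_n$, and each $g^{(j)}$ is centered normal with
covariance $\gamma^2\diag(\theta_i^2)$. These columns, the $c^{(j)}$ and the
$g^{(j)}$ are independent. From now on $\E$ refers to $\mathcal Q$.

\medskip\noindent{\bf Step 3. The product $\mathbf G^TZ$ is small.}
Dropping the index $j$, we have
$$Xx-Vw=V'g+Hx-V''w''.$$
We claim that each term $v$ on the right satisfies $\E\|v\|^2=O(\gamma^2)$
and $\E\|G(\hat c)^Tv\|^2=O(\gamma^2l)$.
\begin{itemize}
\item
For $v=V'g$, use $\theta_i^2\le1/r$ and the second bound in (\ref{eqnorm}).
\item
Given $c$ and $x$, the vector $v=Hx$ is centered normal with covariance
$\frac1n(\sum_i\beta_ix_i^2)I_n$. By (\ref{eqbx}),
$\E\sum_i\beta_ix_i^2=\sum_i\beta_i(\xi_i+\gamma^2\theta_i^2)=O(\gamma^2)$.
Also $\|G(\hat c)\|_F^2\le25nl$ by (\ref{eqnorm}).
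\item
For $v=V''w''$, use (\ref{eqtail}) and $\|G(\hat c)\|^2\le25n$.
\end{itemize}
Let $Z_0$ have the columns $\hat c^{(j)}\otimes Vw(c^{(j)})$. The claim and
(\ref{eqres}) imply that
\begin{equation}\label{eqsmall}
\E\|Z-Z_0\|_F^2=O(\gamma^2N),\qquad
\E\|\mathbf G^TZ\|_F^2=O(\gamma^2lN).
\end{equation}
In particular $\Psi$ is integrable under $\mathcal Q$.

\medskip\noindent{\bf Step 4. The determinant is large.}
The matrix $Y=(I_h\otimes\Gamma V^T)Z_0$ has the columns $y(c^{(j)})$, and
$\sigma_i(Y)\le\sigma_i(Z_0)$ for all $i$. Since $N-1\le\lambda s$, part
(iii) of Lemma \ref{lescale} gives
$$\E\|Y^TY-I_N\|_F^2\le N(N-1)\frac{490k}{hs}\le\frac N{200}.$$
By Mirsky's inequality,
$\sum_i(\sigma_i(Z)-\sigma_i(Z_0))^2\le\|Z-Z_0\|_F^2$. Together with
$(1-\sigma)_+\le|1-\sigma^2|$, this shows that
$$\E\sum_{i=1}^N(1-\sigma_i(Z))_+^2
\le2\,\E\|Y^TY-I_N\|_F^2+2\,\E\|Z-Z_0\|_F^2\le\frac N{16}$$
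if $\gamma$ is small enough. So the expected number of indices $i$ with
$\sigma_i(Z)\ge1/2$ is at least $3N/4$. Using (\ref{eqsmall}) again, we
obtain
\begin{equation}\label{eqgain}
\E\Psi\ge\tfrac34\,lN\ln(1/\gamma)-O(lN).
\end{equation}

\medskip\noindent{\bf Step 5. The relative entropy is smaller.}
By the chain rule, $\KL(\mathcal Q\|\mathcal P_s)$ is the sum of the
following contributions.

The columns of $V'$ are unit vectors, and so $X$ contributes exactly
$\frac n2\sum_i\ln(1+1/\beta_i)$. By (\ref{eqbeta}) and (\ref{eqlam}) this
is $O(lN)$.

Each $c^{(j)}$ contributes at most $\ln(2e^kr^2)=O(l)$, by part (i) of
Lemma \ref{lescale}.

The $i$th coordinate of $x^{(j)}$, given $c^{(j)}$, contributes on average
\begin{align*}
\ln\frac{\pi\theta_i}{\sqrt{2\pi e}\,\gamma\theta_i}
+\E\ln\Big(1+\frac{x_i^2}{\theta_i^2}\Big)
&\le\ln\frac1\gamma+\ln(2+r\xi_i+r\beta_i\xi_i)\\
&\le\ln\frac1\gamma+\ln\frac{10r^3}{i^3}+r\beta_i\xi_i,
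\end{align*}
by Jensen's inequality and (\ref{eqxi}). We have $\sum_{i\le r}\ln(r/i)\le r$,
and so by (\ref{eqbx}) the sum over $i\le p$ is at most
$r\ln(1/\gamma)+O(r)$.

Since $r\le l/2$, we conclude that
\begin{equation}\label{eqcost}
\KL(\mathcal Q\|\mathcal P_s)\le\tfrac12\,lN\ln(1/\gamma)+O(lN).
\end{equation}
Substitute (\ref{eqgain}) and (\ref{eqcost}) into (\ref{eqdv}) and use
$n\le lN$. It follows that $\ln(1/\gamma)$ is bounded by a constant
depending only on $\alpha$. This is false for a sufficiently small
$\gamma=\gamma(\alpha)$, which proves Theorems \ref{thinj} and
\ref{thmain}. \qed

\section{Lower bounds on the error: proof of Theorem \ref{thacc} and
Corollary \ref{cotrade}}\label{sacc}

\subsection{An approximate polynomial null vector: proof of Theorem
\ref{thacc}}

Let $P=P(c)$ be the orthogonal projector onto the range of $B(c)$. Suppose
that $\rank(B(c))=l$ and let $x\in\R^n$ be a Gaussian vector. Then
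$\|Px\|^2>20l$ with probability at most $0.05$, by Markov's inequality. Also
$\|x-Px\|^2\le(n-l)/1200$ with probability at most
$(e/1200)^{(n-l)/2}<0.05$, by the Chernoff bound. Since $n-l\ge n/2$,
outside these two events we have
\begin{equation}\label{eqx}
\|Px\|<220\,q^{-1/2}\|x-Px\|.
\end{equation}
By Fubini's theorem we can fix $x$ so that, with probability at least $0.9$
over $c$, either $\kappa(B(c))>\kappa$ or (\ref{eqx}) holds.

Apply $d$ steps of Richardson's iteration to $x$, in the homogeneous form
$$f(c)=\Big(\|B(c)\|_F^2\,I_n
-\frac{2l}{\kappa^2+\kappa^{-2}}B(c)B(c)^T\Big)^dx.$$
Then $f\in S_{2d}^n$ and $\dim S_{2d}\le r$. So all values of $f$ lie in the
range of one $n\times r$ orthogonal matrix $V$. Put
$$\vartheta=\frac{\kappa^4-1}{\kappa^4+1},\qquad
\varepsilon=220\,q^{-1/2}\vartheta^d,\qquad
M=I_n+\varepsilon^{-1}VV^T.$$
Clearly $\sigma_{r+1}(M)=1$.

Let $c$ satisfy $\kappa(B(c))\le\kappa$ and (\ref{eqx}), and write $B=B(c)$.
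The nonzero eigenvalues of $lBB^T/\|B\|_F^2$ lie in $[\kappa^{-2},\kappa^2]$.
Hence $f(c)/\|B\|_F^{2d}$ is within distance $\vartheta^d\|Px\|$ of $x-Px$.
It follows that the unit vector $z=(x-Px)/\|x-Px\|$ is within distance
$\varepsilon$ of the range of $V$, and so $y=M^{-1}z$ has norm at most
$2\varepsilon$. Now $y^TMB=z^TB=0$. Therefore $y^T(M-\tilde M)=z^T$, and
$\Delta\ge1/(2\varepsilon)$. \qed

\subsection{Proof of Corollary \ref{cotrade}}

Write $x=h/\ln r\ge C_1$, so that $D=\ln r/\ln x\ge1$. We take $C_1$ large,
which also makes $n>r\ge C_1$ large.

For the upper bound apply Theorem \ref{thmain} with $\alpha=1$ and
$k=\lceil\ln r\rceil$. Conditions (\ref{eqhyp}) hold, and
$h/k\ge x/2\ge\sqrt x$. Hence $r^a\le(Cq_0)^{2D}$. Theorem \ref{thds} with
$t=0.19\sqrt n$ shows that $\kappa(G(\hat c))>20$ with probability at most
$2e^{-n/60}$ for each $c$. By Markov's inequality, some Gaussian family
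satisfies both Theorem \ref{thmain} and our requirement on the condition
number.

For the lower bound apply Theorem \ref{thacc} with $\kappa=20$ and
$d=\lfloor D/8\rfloor$. Its assumption is trivial for $d=0$. Otherwise
$2d\le D/4\le h$, and the function $t\mapsto(2eh/t)^t$ increases on $(0,h]$.
Therefore
$$\binom{h+2d-1}{2d}\le\Big(\frac{2eh}{2d}\Big)^{2d}
\le(8e\,x\ln x)^{D/4}\le x^D=r.$$
So for some input $\Delta\ge\vartheta^{-d}\sigma_{r+1}(M)/440$ with
probability at least $0.8$, where $\vartheta=(20^4-1)/(20^4+1)$. \qed

\section{Conclusions: the recipe with orthonormal rows}\label{sconc}

The recipe of \cite{PZS16} acquires a worst-case guarantee after one change:
the blocks should be cut from a suitable \emph{wide} matrix with orthonormal
rows. Indeed, let $\widehat G=(G_1~|~\dots~|~G_h)$ and
$A=(\widehat G\widehat G^T)^{-1/2}$. The matrix $A\widehat G$ has
orthonormal rows and the blocks $B_j=AG_j$. Since $hl\ge Cn$, Theorem
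\ref{thds} gives $\kappa(A)\le2$ with probability at least $1-e^{-n}$. Apply
Theorem \ref{thinj} to an orthonormal basis of the range of $AV$. Then
Theorem \ref{thhmt} shows that the family $B_1,\dots,B_h$ obeys the bound of
Theorem \ref{thmain} up to a factor 2. The ratio $hl/n$ of width to height
must have order at least $1+\ln r/\ln q$, and this order suffices.

Our results concern the number of terms and not the number of arithmetic
operations. The families are dense and not explicit, the constant $C$ is far
from practical, and we report no numerical tests. We do not know whether
sparse or explicit families reach the threshold. We also leave open the best
error factor for unbounded $q$, and whether ill-conditioned sums can beat
Corollary \ref{cotrade}.

\bigskip
\noindent{\bf\LARGE Appendix}
\appendix

\section{Known results used in the proofs}

\begin{theorem}\label{thds}
{\rm \cite[Theorem II.13]{DS01}.} For an $n\times l$ Gaussian matrix $G$,
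$n\ge l$, and $t\ge0$, each of the events $\sigma_1(G)>\sqrt n+\sqrt l+t$
and $\sigma_l(G)<\sqrt n-\sqrt l-t$ has probability at most $e^{-t^2/2}$.
\end{theorem}

\begin{theorem}\label{thhkz}
{\rm \cite{HKZ12}.} For a positive semidefinite matrix $A$, a random sign
vector $c$ and $t>0$, with probability at least $1-e^{-t}$ we have
$$c^TAc\le\tr A+2\sqrt{t\tr(A^2)}+2t\|A\|\le2\tr A+3t\|A\|.$$
\end{theorem}

\begin{theorem}\label{thhmt}
{\rm (A consequence of \cite[Theorem 9.1]{HMT11}.)} Let the columns of $V$
be $r$ leading right singular vectors of $M$, and let $\rank(V^TB)=r$. Then
$$\Delta^2\le\Big(1+\frac{\|B\|^2}{\sigma_r(V^TB)^2}\Big)\sigma_{r+1}(M)^2.$$
\end{theorem}

\begin{theorem}\label{thmac}
{\rm \cite{M27}; see also \cite[Section 4.2]{BH93}.} Let $W\subseteq S_d$ be
a subspace, over any field. Let $W_0\subseteq S_d$ be spanned by the first
$\dim W$ monomials in the lexicographic order with $c_1>\dots>c_h$. Then
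$\dim S_1W\ge\dim S_1W_0$.
\end{theorem}

\end{document}
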